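# FROM STATIONARY POINTS TO GLOBAL MINIMIZERS IN TENSOR-REGULARIZED MULTI-VIEW TIME-SERIES CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The DTMVC model clusters $n$ multi-view time series by minimizing a nonconvex, nonsmooth objective under orthogonality constraints. Its two-level augmented Lagrangian solver is known to accumulate at first-order stationary points. We strengthen this conclusion to global optimality, with no added assumption on the data. Fix the numbers of clusters and views and the model parameters. We construct a starting point within $\epsilon$ of the global minimum in $2^{O(\epsilon^{-1}\log(2/\epsilon))}n^3$ operations. From this point, with a large enough initial penalty, the unchanged solver accumulates only at stationary points within $2\epsilon$ of the minimum. With a restart test, every accumulation point is a global minimizer, even if the inner loops are truncated. The cost is polynomial in $1/\epsilon$ above a threshold set by the concentration of the triadic term, and polynomially smaller errors are NP-hard to attain. The main tool approximates the image of a ball under a quadratic map by a search whose size does not depend on the ambient dimension.

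## 1 INTRODUCTION

A solver for a clustering objective $\Psi$ on a feasible set $\mathcal X$ can offer two kinds of guarantee at an accumulation point $\Theta$:

$$
\begin{aligned}
\text{Stationary:}\quad &0\in\partial\Psi(\Theta)+N_{\mathcal X}(\Theta),\\
\text{Global:}\quad &\Psi(\Theta)=\Psi^\star:=\min_{\mathcal X}\Psi .
\end{aligned}
$$

Anonymous (2027) introduced DTMVC and proved the first guarantee for its solver. Theorem 1 of that paper states that the inner loops terminate, the iterates are bounded, the splitting residual vanishes, and all accumulation points are stationary. This does not control the objective value. The embedding that determines the labels can even be orthogonal to every view embedding at a stationary point (Section 3.1).

Recent work on nonsmooth manifold optimization adds rates and convergence of the whole sequence (Xu et al., 2024; He et al., 2025; Si et al., 2026). These conclusions also concern stationarity. Exhaustive search gives global optimality, but at a cost exponential in $n$.

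Two obstacles prevent a direct reduction of dimension. First, the dissimilarity matrices have norm at least $n-1$, need not commute, and need not have eigengaps. Second, the triadic loss is a cubic form, and maximizing cubic forms on a sphere is NP-hard (Nesterov, 2003).

We show that, after finitely many guesses, the objective is approximately determined by a few bounded quadratic functions. Neither the number of guesses nor the number of functions grows with $n$. Our contributions are:

- We give an additive approximation scheme for DTMVC whose cost is cubic in $n$. It rests on a general procedure that covers the image of a ball under $m$ bounded quadratic functions on $\mathbb R^N$, to accuracy $\delta$, in $(2m/\delta)^{O(m^2)}N^3$ operations.
- We keep every conclusion of the original theorem and add near-global optimality for the warm-started solver. With restarts, all accumulation points are exact global minimizers.
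- We determine, up to a factor $n^{o(1)}$, the accuracy attainable in polynomial time. The hard instances are actual time series passed through the DTMVC preprocessing.

## 2 Related Work

**Nonsmooth optimization on manifolds.** Xu et al. (2024) obtain $\epsilon$-stationary points with $O(\epsilon^{-3})$ oracle calls of a Riemannian augmented Lagrangian method. He et al. (2025) prove the same order, and convergence of the whole sequence under a Kurdyka–Łojasiewicz condition. Si et al. (2026) reach $O(\epsilon^{-2})$ under a compatibility condition between the manifold and the regularizer. Li et al. (2026) reach $O(\epsilon^{-5/2})$ for Euclidean composite problems. We improve the quality of the limit, not these exponents.

**Global guarantees.** Semidefinite relaxations solve related alignment problems when the noise is small (Won et al., 2022). Augmented Lagrangian methods reach global minimizers if their subproblems are solved globally (Birgin et al., 2010), and our restart from a known feasible point follows Lu & Zhang (2012). What we add is a way to supply such points at a cost cubic in $n$, for arbitrary data. We know of no earlier global guarantee for DTMVC.

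**Few quadratics and cubic forms.** Systems of $m$ quadratics in $N$ variables are solvable in polynomial time for fixed $m$ (Barvinok, 1993; Grigoriev & Pasechnik, 2005; Bienstock, 2016). We borrow from this work the use of critical points indexed by Lagrange multipliers. Those algorithms are exact or reach high precision, but their exponent of $N$ grows with $m$. Ours accepts additive error and has exponent three. Low-rank truncation followed by enumeration handles forms of bounded Frobenius norm (Fernandez de la Vega et al., 2005; Shi & Wu, 2015). Here it would leave about $\epsilon^{-2}$ directions to enumerate. We use the nearest-neighbor structure to reduce this to about $\epsilon^{-1}$ coordinates.

## 3 Proposed Method

**Notation.** Unmarked norms are Euclidean or Frobenius. The spectral, nuclear and maximum row-sum norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The tangent projection at $F\in\mathrm{St}(n,c)=\{F:F^\top F=I_c\}$ is $\Pi_FZ=Z-F\,\mathrm{sym}(F^\top Z)$. There are $V\ge2$ views and $2\le c<n$ clusters.

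### 3.1 The Clustering Objective

We recall the model of Anonymous (2027). In view $v$, two standardized trajectories are compared by summing, over features, the Euclidean distances between their states. The same is done for their first differences. Each nonzero distance matrix is scaled to unit off-diagonal mean, and $\Delta_v$ is their average.

Each sample *anchors* the triples that it forms with two of its $\min\{10,n-1\}$ nearest neighbors, so it anchors at most 45 triples. Triples with a zero side are discarded. The $M_v$ distinct remaining triples have weights
$$\omega_e=\tfrac16(3-\cos\psi_1-\cos\psi_2-\cos\psi_3),$$
where the $\psi_i$ are the angles of the comparison triangle. These cosines sum to a number in $[1,3/2]$, so $\omega_e\in[1/4,1/3]$. The symmetric tensor $\mathcal W_v$ carries these weights on all permutations of the triples and is scaled to unit Frobenius norm. It is zero if $M_v=0$.

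Let $\mu_{v,1}\le\dots\le\mu_{v,n}$ be the eigenvalues of $\Delta_v$. For $F=[f_1,\dots,f_c]$, put $\Phi_v(F)=\sum_l\langle\mathcal W_v,f_l^{\otimes3}\rangle$ and

$$
\mathcal L_v(F)=\tfrac12\operatorname{Tr}(F^\top\Delta_vF)-\tfrac12\sum_{i\le c}\mu_{v,i},\qquad
E_v=\mathcal L_v+\beta\big(\sqrt c\,\|\mathcal W_v\|-\Phi_v\big).
$$

Both summands of $E_v$ are nonnegative on $\mathrm{St}(n,c)$. Let $P_v=F_vF_v^\top$ and $M_\times=\frac1{V(V-1)}\sum_{u\ne v}P_uP_v$. Let $\widetilde{\mathcal F}$ be the tensor with frontal slices $F_vR_v$. The objective is

$$
\Psi=\sum_v\alpha_v^rE_v(F_v)-\gamma\operatorname{Tr}(H^\top M_\times H)+h(\widetilde{\mathcal F}),\qquad h=\lambda\|\cdot\|_{\rm TNN}. \tag{1}
$$

It is minimized over $F_v,H\in\mathrm{St}(n,c)$, $R_v\in\mathrm O(c)$ and $\alpha$ in the simplex, with $r>1$ and $\beta,\gamma,\lambda\ge0$. The tensor nuclear norm is the mean nuclear norm of the unnormalized Fourier slices along the view mode. By Cauchy–Schwarz and Parseval, $h$ is $\lambda\sqrt c$-Lipschitz.

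The trace in (1) is at most $c$. Fourier inversion gives $\|\widetilde{\mathcal F}\|_{\rm TNN}\ge\|F_1R_1\|_*=c$. Let $[U_v,U_v^\perp]$ be an ordered orthonormal eigenbasis of $\Delta_v$, where $U_v$ has $c$ columns. Both bounds are attained at the *spectral point*
$$F_v=H=\pm U_1,\qquad R_v=I_c,\qquad \alpha=(1,0,\dots,0).$$
Choosing the sign so that $\Phi_1\ge0$ gives $\Psi^\star\le(\lambda-\gamma)c+\beta\sqrt c$. Hence

$$
\sum_v\alpha_v^rE_v(F_v)\le\beta\sqrt c\quad\text{at every global minimizer.}\tag{2}
$$

For $\beta=0$ the spectral point is optimal. If also $n\ge2c$, replacing $H$ by any frame orthogonal to $U_1$ gives a stationary point of value $\Psi^\star+\gamma c$.

### 3.2 Pairwise Losses in Spectral Coordinates

Given $F\in\mathrm{St}(n,c)$, take a polar decomposition $U_v^\top F=SQ$ with $S\succeq0$ and $Q\in\mathrm O(c)$. Set $B=(U_v^\perp)^\top FQ^\top$. Then $S^2+B^\top B=I_c$, so

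$$
F=\big(U_v(I_c-B^\top B)^{1/2}+U_v^\perp B\big)Q,\qquad\|B\|_2\le1. \tag{3}
$$

Conversely, each such pair $(B,Q)$ gives a feasible $F$. Substitution yields

$$
\mathcal L_v(F)=\mathcal D_v(B):=\tfrac12\sum_{j=1}^{n-c}\sum_{i=1}^c(\mu_{v,c+j}-\mu_{v,i})B_{ji}^2. \tag{4}
$$

The coefficients are nonnegative. They can therefore be absorbed into the norm of the unknown, however large they are.

### 3.3 Triadic Losses around Hubs

Let $\deg_v(i)$ count the retained triples that contain sample $i$. Define the *concentration*
$$\nu=\max_{v,i}\sqrt{\deg_v(i)/M_v}\in[0,1],\qquad 0/0:=0.$$
For a threshold $\tau>0$, call $i$ a *hub* of view $v$ if $\deg_v(i)>\tau^2M_v$. Each view has at most $3/\tau^2$ hubs, and none if $\tau\ge\nu$.

For any fixed $T$, the function $\Phi_v(F)-\Phi_v(F-T)$ has degree at most two in $F$. Lemma 2 shows that the remainder $\Phi_v(F-T)$ is small when $T$ approximates $F$ on the hub rows. A sparse $T$ suffices.

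### 3.4 Coupling through the Gram Matrix

The last two terms of (1) are unchanged when one orthogonal matrix multiplies $H$ and all $F_v$ from the left. To use this quantitatively, recall the inequality of Powers & Størmer (1970):

$$
\|A^{1/2}-A'^{1/2}\|^2\le\|A-A'\|_*\qquad(A,A'\succeq0). \tag{5}
$$

For matrices $X,X'$ of equal size with $n$ rows, write $|X|=(X^\top X)^{1/2}$. Polar decomposition gives $\|X'X^\top\|_*=\||X'||X|\|_*\ge\operatorname{Tr}(|X'||X|)$. Thus

$$
\min_{O\in\mathrm O(n)}\|X'-OX\|^2\le\big\||X'|-|X|\big\|^2\le\|X'^\top X'-X^\top X\|_*. \tag{6}
$$

The procedure $\mathrm{Search}(\epsilon)$ combines these three reductions with a covering of the resulting quadratic map. Appendix A specifies it.

## 4 Optimization

Let $\mathcal Q$ be (1) with $h(\widetilde{\mathcal F})$ replaced by $h(\mathcal J)$, and let $\Theta$ collect all primal blocks, including $\mathcal J$. The augmented Lagrangian is
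$$L_\rho(\Theta;\mathcal Y)=\mathcal Q+\langle\mathcal Y,\widetilde{\mathcal F}-\mathcal J\rangle+\tfrac\rho2\|\widetilde{\mathcal F}-\mathcal J\|^2.$$

### 4.1 Block Updates

We use the original sweep, with parameters $\eta_F,\eta_R,\eta_H>0$. Each update uses the latest values of the other blocks.

**Updating $F_v$.** Put $\ell_v=\alpha_v^r(\|\Delta_v\|_\infty+6\beta\|\mathcal W_v\|)+4\gamma/V$ and $\bar\ell_v=\ell_v+\eta_F\max\{1,\ell_v\}$. For $v=1,\dots,V$, minimize over $F\in\mathrm{St}(n,c)$
$$\langle\nabla_{F_v}\mathcal Q,F\rangle+\tfrac{\bar\ell_v}2\|F-F_v\|^2+\tfrac\rho2\|FR_v-\mathcal J_v+\mathcal Y_v/\rho\|^2.$$

**Updating $R_v$ and $H$.** Minimize $L_\rho$ with the proximal terms $\frac{\eta_R}2\|R-R_v\|^2$ and $\frac{\eta_H}2\|HH^\top-P_H\|^2$, respectively. Here $P_H$ is the current projector onto the range of $H$.

**Updating $\alpha$ and $\mathcal J$.** Minimize $L_\rho$ exactly in $\alpha$, and then in $\mathcal J$.

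### 4.2 Two-Level Scheme with Global Search

After a sweep, let $\widehat{\mathcal Y}=\mathcal Y+\rho(\widetilde{\mathcal F}-\mathcal J)$. Let $\mathcal S$ be the largest norm of the Riemannian gradients of $L_0(\,\cdot\,;\widehat{\mathcal Y})$ in the blocks $F_v,R_v,H$. The KKT conditions for a multiplier $\mathcal Y$ require that these gradients vanish, that $\alpha$ is optimal, that $\widetilde{\mathcal F}=\mathcal J$, and that $\mathcal Y\in\partial h(\mathcal J)$.

**Algorithm 1.** Points returned by Search are given $\mathcal J=\widetilde{\mathcal F}$. Fix $\rho_0,\mathrm{tol}_0>0$, $\theta,\xi\in(0,1)$ and $\kappa>1$. Set $\Theta^0=\mathrm{Search}(\epsilon)$ and $\mathcal Y^0=0$. For $s=0,1,\dots$:

1. *(Optional restart.)* Start the inner loop from $\mathrm{Search}(\epsilon_s)$ if that point has a smaller value of $L_{\rho_s}(\cdot;\mathcal Y^s)$ than $\Theta^s$. Otherwise start from $\Theta^s$.
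2. Sweep at least once, and continue until $\mathcal S\le\mathrm{tol}_s:=\mathrm{tol}_0\xi^s$. Call the result $\Theta^{s+1}$.
3. Set $\mathcal Y^{s+1}=\widehat{\mathcal Y}$ and $d_{s+1}=\|\widetilde{\mathcal F}^{s+1}-\mathcal J^{s+1}\|$.
4. Set $\rho_{s+1}=\kappa\rho_s$ if $s\ge1$ and $d_{s+1}>\theta d_s$. Otherwise set $\rho_{s+1}=\rho_s$.

Without restarts this is the original algorithm, which allows any feasible initialization.

### 4.3 Convergence and Computational Cost

As in the original theorem, computations are exact. Scalar operations, including real powers, have unit cost. An eigendecomposition of order $N$ costs $O(N^3)$. The inputs are $\Delta_v$ and $\mathcal W_v$. Define

$$
\Gamma=cV(1+r+\beta+\gamma+\lambda),\qquad
K=1+\lambda^2c\Big(2+\frac{8\kappa^2}{(1-\theta^2)(\kappa-1)}\Big).
$$

**Theorem 1.** *Let $\Delta_v,\mathcal W_v$ be constructed from arbitrary data as in Section 3.1. Let $r>1$, $\beta,\gamma,\lambda\ge0$ and $\epsilon\in(0,1]$.*

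*(a) $\mathrm{Search}(\epsilon)$ returns a feasible point with $\Psi\le\Psi^\star+\epsilon$. For an absolute constant $C_0$, its cost is at most*
$$(\Gamma/\epsilon)^{C_0\Gamma^4/\epsilon}\,n^3.$$
*If $\epsilon\ge600\beta c\nu$, its cost is at most $(\Gamma/\epsilon)^{C_0c^4V^4}n^3$.*

*(b) Run Algorithm 1 without restarts and with $\rho_0\ge K/\epsilon$. All inner loops terminate, $(\Theta^s,\mathcal Y^s)$ is bounded, and $d_s\to0$. Every accumulation point is a KKT point, and all outer iterates and accumulation points satisfy*
$$\Psi\le\Psi^\star+2\epsilon.$$
*For $\rho_0=K/\epsilon$, an outer iterate with $\max\{\mathcal S,d_s\}\le\epsilon$ is reached within $Cn^4\epsilon^{-C}$ sweeps. Here $C$ is independent of $n$, $\epsilon$ and the data.*

*(c) Run Algorithm 1 with restarts, any $\rho_0>0$, and any $\epsilon_s\in(0,1]$ tending to zero. The inner loops may also be cut off after any positive numbers of sweeps. Then $(\Theta^s,\mathcal Y^s)$ is bounded, $d_s\to0$, and $\Psi(\Theta^s)\to\Psi^\star$. Every primal accumulation point is a global minimizer of (1) and admits a KKT multiplier.*

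The proof is in Appendix B. For fixed $\Gamma$, the choice $\epsilon_s=(\log(s+3))^{-1/2}$ makes the restart at iteration $s$ cost $s^{o(1)}n^3$.

If the trajectories in each view are distinct and have a bounded number of entries, then $\nu=O(n^{-1/2})$ by Lemma 2. Parts (a) and (b) then give an optimality gap of $O(n^{-1/2})$ in polynomial time. All these errors are absolute, although $\|\Delta_v\|_2\ge n-1$.

## 5 Limits of Approximation

On data with $\nu\le n^{-a}$, Theorem 1 attains error $O(n^{-a})$ in polynomial time. The next result shows that this exponent is sharp, subject to the usual distinction between exact arithmetic and the Turing model.

**Theorem 2.** *Fix $c,V\ge2$ and rational $r>1$, $\beta>0$, $\gamma,\lambda\ge0$.*

*(a) For rational $0\le a<1/2$ and $a'>a$, estimating $\Psi^\star$ within $n^{-a'}$ is NP-hard. This holds for binary, single-feature trajectories with $\nu\le n^{-a}$.*

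*(b) Under the Exponential Time Hypothesis, no algorithm estimates $\Psi^\star$ within $\epsilon$ in time $2^{o(\epsilon^{-1/3})}$ times a polynomial in the input length.*

The proof is in Appendix C. It covers the values $(r,\beta,\gamma,\lambda)=(2,1,10,0.01)$ used in the original experiments.

## 6 Conclusion

The stationarity guarantee for DTMVC can be replaced by a global one, using a search whose cost is cubic in the number of samples. The concentration of the triples determines the accuracy attainable in polynomial time. The result is theoretical: its dependence on $c$ and $V$ is too large for direct use, and it concerns the objective rather than label accuracy. The best worst-case exponent of $1/\epsilon$ in the logarithm of the running time remains open between $1/3$ and $1$.

## A Detailed Optimization

All nets below are subsets of the sets they cover. They are obtained by projecting a sufficiently fine cubic grid.

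### A.1 Covering a Quadratic Map

The procedure Cover takes an accuracy $\delta\in(0,1]$, a bound $\Lambda\ge1$, and two further inputs.

- A map $q:\mathbb R^N\to\mathbb R^m$ of degree at most two, with first component $\frac12\|x\|^2$. For each unit vector $y$, the function $q_y=\langle y,q\rangle$ satisfies $\|\nabla q_y(0)\|\le\Lambda$ and $\|\nabla^2q_y\|_2\le\Lambda$.
- Affine $\Lambda$-Lipschitz functions $g_1,\dots,g_p$, where $p\ge0$. At any point of norm at most 2, at most $k\le p$ of them are nonnegative.

Set
$$\delta_j=\frac{j\delta}{m+1},\qquad\sigma=\frac{\delta}{56\Lambda\sqrt m\,(m+1)},\qquad\eta=\frac{\sigma^2}{4\Lambda}.$$
Cover explores a tree. A node of depth $j$ consists of an affine subspace $\mathcal A\subseteq\mathbb R^N$ and orthonormal vectors $y_1,\dots,y_j\in\mathbb R^m$. The root has $j=0$ and $\mathcal A=\mathbb R^N$.

At a node, consider each $I\subseteq\{1,\dots,p\}$ with $|I|\le k$ for which
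$$\mathcal A_I=\{z\in\mathcal A:g_i(z)=\delta_j\text{ for all }i\in I\}$$
is nonempty. If $\mathcal A_I$ is a point, output it. Otherwise, if $j<m$, create children as follows.

1. Take the first coordinate that is not constant on $\mathcal A_I$. Project its basis vector onto the direction space of $\mathcal A_I$ and normalize to obtain $e$. Let $\Pi$ project onto the directions of $\mathcal A_I$ orthogonal to $e$.
2. Let $t$ range over an $\eta$-net of $[-2,2]$. Let $y$ range over an $\eta$-net of the unit sphere of $\mathcal E=\{y_1,\dots,y_j\}^\perp$.
3. Put $M=\Pi\nabla^2q_y\Pi$. Let $\Pi_>$ be its spectral projector for eigenvalues of modulus greater than $\sigma$. The child has $y_{j+1}=y$ and
$$\mathcal A^+=\{z\in\mathcal A_I:\langle e,z\rangle=t,\ \Pi_>\nabla q_y(z)=0\}.$$

The subspace $\mathcal A^+$ is nonempty because $M$ is invertible on the range of $\Pi_>$. Its direction space is the range of $\Pi-\Pi_>$.

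### A.2 The Search Procedure

If $\beta=0$, return the spectral point. Otherwise set
$$\tau=\frac{\epsilon}{600\beta c},\qquad\delta=\epsilon^2\Gamma^{-C_1},\qquad\varrho^2=cV+4\beta\sqrt c,$$
where $C_1$ is a sufficiently large absolute constant.

**Guesses.** Enumerate the following objects, for all views jointly.

- Simplex vectors $\bar\alpha$ proportional to a nonzero integer vector in $[0,1/\delta]^V$.
- Matrices $\bar Q_v,\bar R_v$ in a $\delta$-net of $\mathrm O(c)$, and $\bar S_v$ in a $\delta$-net of $\{S\in\mathbb R^{c\times c}:\|S\|_2\le1\}$.
- Matrices $T_v\in\sqrt\tau\,\mathbb Z^{n\times c}$, supported on the hub rows of view $v$, whose columns have norm at most one.

**Quadratic statistics.** For a fixed guess, let $x=(X_1,\dots,X_V)$ with $X_v\in\mathbb R^{(n-c)\times c}$. Define
$$B_v(x)_{ji}=\frac{\varrho\,(X_v)_{ji}}{\sqrt{1+\bar\alpha_v^r(\mu_{v,c+j}-\mu_{v,i})}},\qquad A_v(x)=\big(U_v\bar S_v+U_v^\perp B_v(x)\big)\bar Q_v.$$
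By (4),

$$
\sum_v\bar\alpha_v^r\mathcal D_v(B_v(x))=\tfrac{\varrho^2}2\|x\|^2-\tfrac12\sum_v\|B_v(x)\|^2. \tag{A.1}
$$

Put $\phi_v(F)=\Phi_v(F)-\Phi_v(F-T_v)$. Let $q(x)$ list the entries of
$$\tfrac12\|x\|^2,\qquad B_v(x)^\top B_v(x),\qquad A_u(x)^\top A_v(x),\qquad\phi_v(A_v(x))$$
for all $u,v$. For each view $v$, hub $i$ and column $l$, take the two affine functions
$$\pm(A_v(x)-T_v)_{il}-\tfrac32\sqrt\tau.$$
Run Cover on these inputs. Valid values of $\Lambda$ and $k$ are given in Appendix B.

**Candidates.** For each output $z$, put $B_v'=B_v(z)/\max\{1,\|B_v(z)\|_2\}$. Define $F_v'$ from $(B_v',\bar Q_v)$ by (3). Complete the point with $\bar R_v$, $\bar\alpha$, and the matrix $H'$ of the top $c$ eigenvectors of $M_\times(F')$. All candidates are feasible. Return one with the least value of $\Psi$.

## B Proof of Theorem 1

*Proof.* **Part (a).** The case $\beta=0$ was settled in Section 3.1, so let $\beta>0$. Write $a\lesssim b$ if $a\le\Gamma^Cb$ for an absolute constant $C$ independent of $C_1$. Since $\Gamma\ge8$, this notation absorbs numerical factors.

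*Cost.* The map $q$ has degree at most two and $m\le2c^2V^2$ components. The linear map $x\mapsto(B_v(x))_v$ has norm at most $\varrho$. Also $\|A_v(0)\|,\|T_v\|\le\sqrt c$ and $\|\mathcal W_v\|\le1$. We may therefore take $\Lambda$ to be a fixed power of $\Gamma$.

There are $p\le6cV/\tau^2$ affine functions. For $\|x\|\le2$ we have $\sum_v\|A_v(x)-T_v\|^2\le12\varrho^2$. Each nonnegative affine function requires its own entry with square at least $9\tau/4$. Thus $k=\min\{p,\lfloor6\varrho^2/\tau\rfloor\}$ is valid, and $km=O(\Gamma^4/\epsilon)$.

A column of $T_v/\sqrt\tau$ is an integer vector with squared norm at most $1/\tau$, so its $\ell_1$ norm is at most $1/\tau$. This leaves at most $(1+6/\tau^2)^{cV/\tau}$ choices of $(T_v)_v$. The other guesses number $(\Gamma/\epsilon)^{O(c^2V)}$. Forming and evaluating one candidate costs $\lesssim n^3$.

Lemma 1, with $N\le cVn$, now gives the first cost bound. If $\epsilon\ge600\beta c\nu$, there are no hubs. Then $p=k=0$ and $T_v=0$, which gives the second.

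*A suitable guess.* Fix a global minimizer $(F,R,H,\alpha)$. Let $(B_v,Q_v)$ be its coordinates in (3), and put $S_v=(I_c-B_v^\top B_v)^{1/2}$. Choose $\bar Q_v,\bar R_v,\bar S_v$ within $\delta$ of $Q_v,R_v,S_v$. Obtain $T_v$ by rounding the hub entries of $F_v$ toward zero to multiples of $\sqrt\tau$.

Take $\bar\alpha$ proportional to $(\lfloor\alpha_v/\delta\rfloor)_v$. Then
$$\bar\alpha_v^r\le(1-V\delta)^{-r}\alpha_v^r\le(1+2rV\delta)\alpha_v^r\le2\alpha_v^r.$$
By (2), replacing $\alpha$ with $\bar\alpha$ raises $\Psi$ by $\lesssim\delta$. It also gives $\sum_v\bar\alpha_v^r\mathcal L_v(F_v)\le2\beta\sqrt c$. By (A.1), the point $x^\star$ with $B_v(x^\star)=B_v$ therefore satisfies $\|x^\star\|\le1$. Moreover,

$$
\|A_v(x^\star)-F_v\|\lesssim\delta. \tag{B.1}
$$

Since $\tau\ge\epsilon/(600\Gamma)$, all affine functions are nonpositive at $x^\star$ when $C_1$ is large. Lemma 1 supplies an output $z$ with $\|q(z)-q(x^\star)\|\le\delta$ and all $g_i(z)\le\delta$.

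In particular, $\|B_v(z)^\top B_v(z)-B_v^\top B_v\|\le\delta$, so $\|B_v(z)\|_2^2\le1+\delta$. Hence $\|B_v'-B_v(z)\|\lesssim\delta$ and $\|B_v'^\top B_v'-B_v^\top B_v\|\lesssim\delta$. Applying (5) to the square root in (3) gives

$$
\|F_v'-A_v(z)\|\lesssim\sqrt\delta. \tag{B.2}
$$

Write $\Psi(F',\bar R,H',\bar\alpha)-\Psi(F,R,H,\bar\alpha)=\mathrm I+\mathrm{II}+\mathrm{III}$ for the pairwise, triadic and coupling contributions.

*The term I.* Scaling $B$ down cannot increase $\mathcal D_v(B)$, so $\mathcal L_v(F_v')\le\mathcal D_v(B_v(z))$. The right side of (A.1) is a linear function of $q(x)$ with norm $\lesssim1$. Thus $\mathrm I\lesssim\delta$.

*The term II.* By (B.1), (B.2) and the last components of $q$, we have $|\phi_v(F_v')-\phi_v(F_v)|\lesssim\sqrt\delta$.

The columns of $F_v-T_v$ have norm at most 1 and hub entries of modulus at most $\sqrt\tau$. The columns of $F_v'-T_v$ have norm at most 2. For large $C_1$, their hub entries have modulus at most $2\sqrt\tau$, by (B.2) and $g_i(z)\le\delta$. Lemma 2 and cubic homogeneity give
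$$|\Phi_v(F_v-T_v)|+|\Phi_v(F_v'-T_v)|\le(1+8)\,31c\tau.$$
Now $\sum_v\bar\alpha_v^r\le1$ and $279\beta c\tau\le\epsilon/2$. Therefore $\mathrm{II}-\epsilon/2\lesssim\sqrt\delta$.

*The term III.* Apply (6) to $[A_1(z),\dots,A_V(z)]$ and $[A_1(x^\star),\dots,A_V(x^\star)]$. Together with (B.1) and (B.2), it gives one $O\in\mathrm O(n)$ such that $\|F_v'-OF_v\|\lesssim\sqrt\delta$ for all $v$.

The coupling terms have the same value at $(OF,R,OH)$ as at $(F,R,H)$. Their Lipschitz constants on the feasible set are $\lesssim1$. For the embeddings $F'$, the choice $H'$ is at least as good as $OH$. Thus $\mathrm{III}\lesssim\sqrt\delta$.

The candidate therefore has value at most $\Psi^\star+\epsilon/2+\Gamma^C\sqrt\delta$. For large $C_1$ this is at most $\Psi^\star+\epsilon$.

**Common estimates for (b) and (c).** Lemma 3 gives $\|\mathcal Y^s\|\le\lambda\sqrt c$. For any $\Theta$ with feasible manifold and simplex blocks, put $d=\|\widetilde{\mathcal F}-\mathcal J\|$. Lipschitz continuity of $h$ gives

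$$
\Psi(\Theta)-L_{\rho_s}(\Theta;\mathcal Y^s)\le2\lambda\sqrt c\,d-\tfrac{\rho_s}2d^2\le2\lambda^2c/\rho_s. \tag{B.3}
$$

So $L_{\rho_s}(\cdot;\mathcal Y^s)\ge\Psi^\star-2\lambda^2c/\rho_s$. Let $a_s$ be its value at the start of inner loop $s$. By Lemma 3, that loop makes at most

$$
2+C(n^2+\rho_s)^2\,\mathrm{tol}_s^{-2}\,\big(a_s-\Psi^\star+2\lambda^2c/\rho_s\big) \tag{B.4}
$$

sweeps. Lemma 4 gives $d_s\to0$. All blocks other than $\mathcal J$ lie in compact sets, so the primal–dual sequence is bounded.

**Part (b).** We have $a_0=\Psi(\Theta^0)\le\Psi^\star+\epsilon$. Sweeps do not increase $L_{\rho_s}$, and the multiplier and penalty updates give
$$a_{s+1}\le a_s+\tfrac12(\rho_s+\rho_{s+1})d_{s+1}^2\le a_s+\kappa\rho_sd_{s+1}^2.$$
Lemma 4 and (B.3) imply

$$
\Psi(\Theta^{s+1})\le a_s+2\lambda^2c/\rho_s\le a_0+K/\rho_0\le\Psi^\star+2\epsilon. \tag{B.5}
$$

By continuity, the bound also holds at accumulation points.

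Along a convergent primal subsequence, pass to a further subsequence on which $\mathcal Y^s$ converges. The gradients defining $\mathcal S$ are continuous and tend to zero. Optimality of $\alpha^s$ and the inclusion $\mathcal Y^s\in\partial h(\mathcal J^s)$ pass to the limit. Since $d_s\to0$, the limit is a KKT point.

Let $\rho_0=K/\epsilon$. Since $K\ge2\lambda\sqrt c$, Lemma 4 gives $d_{s+1}\le\epsilon$ for all $s$. The tolerance reaches $\epsilon$ after $O(\log(2/\epsilon))$ outer iterations. Up to that iteration, $\rho_s\le\kappa^s\rho_0$ and $\mathrm{tol}_s^{-1}$ are polynomial in $1/\epsilon$. By (B.5), the last factor in (B.4) is at most 2. Summing (B.4) proves the sweep bound.

**Part (c).** At a point with $\mathcal J=\widetilde{\mathcal F}$, the augmented Lagrangian equals $\Psi$. The restart therefore ensures $a_s\le\Psi^\star+\epsilon_s$. For any positive number of sweeps, (B.3) gives
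$$\Psi^\star\le\Psi(\Theta^{s+1})\le\Psi^\star+\epsilon_s+2\lambda\sqrt c\,d_{s+1}\longrightarrow\Psi^\star.$$
Every primal accumulation point is thus a global minimizer.

Finally, for finite convex $h$ and a smooth map $G$, the chain rule states that $\partial(h\circ G)=DG^*\partial h(G)$ (Rockafellar & Wets, 1998, Theorem 10.6). The KKT conditions are therefore the first-order stationarity conditions of (1), and they hold at every minimizer. □

**Lemma 1.** *Cover makes at most $N_0=(2m\Lambda/\delta)^{O(m^2)}(p+1)^{O(km)}$ outputs and costs at most $N_0N^3$. If $\|x\|\le1$ and all $g_i(x)\le0$, then some output $z$ satisfies $\|q(z)-q(x)\|\le\delta$ and $g_i(z)\le\delta$ for all $i$.*

*Proof.* The tree has depth at most $m$. Each node has at most $(p+1)^k(2m\Lambda/\delta)^{O(m)}$ branches, and each branch costs $O(N^3+(m+k)N^2)$. This proves the counts.

Let $\mathbb B$ be the closed ball of radius 3. Call a node of depth $j$ *good* if both conditions hold:

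- Some $x_j\in\mathcal A$ satisfies $\|q(x_j)-q(x)\|\le\delta_j$ and $g_i(x_j)\le\delta_j$ for all $i$.
- Each of $q_{y_1},\dots,q_{y_j}$ has oscillation at most $48\sigma$ on $\mathcal A\cap\mathbb B$.

The root is good, with $x_0=x$. It suffices to show that a good node either outputs a suitable point or has a good child.

*Step 1. An extreme point of a fiber.* The first component of $q$ shows that $\|q(z)-q(x)\|\le1$ implies $\|z\|\le\sqrt3$. Hence the compact set
$$\mathcal K=\{z\in\mathcal A\cap\mathbb B:\ q(z)-q(x_j)\perp\mathcal E,\ \ g_i(z)\le\delta_j\ \text{for all }i\}$$
contains $x_j$. Since the $y_i$ are orthonormal, every $z\in\mathcal K$ satisfies

$$
\|q(z)-q(x)\|\le\delta_j+48\sqrt m\,\sigma\le\delta,\qquad\|z\|\le\sqrt3. \tag{L1.1}
$$

Let $z$ be the lexicographically largest point of $\mathcal K$, and let $I=\{i:g_i(z)=\delta_j\}$. Then $|I|\le k$. If $\mathcal A_I$ is a point, Cover outputs $z$ and we are done.

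*Step 2. A critical combination.* Otherwise define $e$ and $\Pi$ as in A.1. The coordinates preceding the one that defines $e$ are constant on $\mathcal A_I$. Thus $z$ maximizes $\langle e,\cdot\rangle$ on $\mathcal K\cap\mathcal A_I$.

The ball constraint and the inequalities outside $I$ are strict at $z$. A submersion is locally open, so the map
$$(\langle e,\cdot\rangle,\ \mathrm{Proj}_{\mathcal E}\,q):\mathcal A_I\to\mathbb R\times\mathcal E$$
is not a submersion at $z$. Hence, for some nonzero $(y_0,y^*)\in\mathbb R\times\mathcal E$, the vector $y_0e+\nabla q_{y^*}(z)$ is orthogonal to the direction space of $\mathcal A_I$. That space contains $e$, so $y^*\ne0$. In particular $j<m$. After normalization, $\|y^*\|=1$ and $\Pi\nabla q_{y^*}(z)=0$.

*Step 3. A good child.* Choose net points with $\|y-y^*\|\le\eta$ and $|t-\langle e,z\rangle|\le\eta$. Put $z'=z+(t-\langle e,z\rangle)e$. Then
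$$\|\Pi\nabla q_y(z')\|\le\Lambda\eta+\|\nabla q_{y-y^*}(z)\|\le4\Lambda\eta=\sigma^2.$$
Let $M^\dagger$ be the pseudoinverse of $M$. The point $x_{j+1}=z'-M^\dagger\Pi_>\nabla q_y(z')$ lies in $\mathcal A^+$, and $\|x_{j+1}-z\|\le\eta+\sigma\le2\sigma$.

The map $q$ is $4\Lambda$-Lipschitz on $\mathbb B$. By (L1.1),
$$\|q(x_{j+1})-q(x)\|\le\delta_j+48\sqrt m\,\sigma+8\Lambda\sigma\le\delta_{j+1}.$$
Likewise $g_i(x_{j+1})\le\delta_j+2\Lambda\sigma\le\delta_{j+1}$.

Moreover, $\Pi\nabla q_y(x_{j+1})=(\Pi-\Pi_>)\nabla q_y(z')$ has norm at most $\sigma^2$. If $x_{j+1}+w\in\mathcal A^+\cap\mathbb B$, then $\|w\|\le6$ and $w$ lies in the range of $\Pi-\Pi_>$. Therefore
$$|q_y(x_{j+1}+w)-q_y(x_{j+1})|\le6\sigma^2+18\sigma\le24\sigma.$$
The earlier oscillation bounds persist because $\mathcal A^+\subseteq\mathcal A$. The child is good. □

**Lemma 2.** *(i) If $\|g\|\le1$ and $|g_i|\le\sqrt\tau$ at every hub of view $v$, then $|\langle\mathcal W_v,g^{\otimes3}\rangle|\le31\tau$.*

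*(ii) Suppose $n\ge11$, and the trajectories in each view are distinct and have at most $d$ scalar entries. Then $\nu^2\le7^{d+1}/n$.*

*Proof.* (i) Assume $M_v>0$. Write each triple as $\{i,j,l\}$, where $i$ is one of its anchors. Summing over triples gives $\sum g_i^2\le45$.

If $j$ and $l$ are both hubs, then $g_j^2g_l^2\le\tau^2$. Otherwise, bound this product by the squared entry of a non-hub, which occurs in at most $\tau^2M_v$ triples. Thus $\sum g_j^2g_l^2\le2\tau^2M_v$. Since $\omega_e\in[1/4,1/3]$, Cauchy–Schwarz gives
$$|\langle\mathcal W_v,g^{\otimes3}\rangle|\le\frac8{\sqrt{6M_v}}\sum|g_ig_jg_l|\le8\sqrt{15}\,\tau\le31\tau.$$

(ii) We use the cone argument of Stone (1977). The distances $\Delta_v$ come from a norm $|\cdot|$ in dimension at most $d$. Its unit sphere is covered by $7^d$ sets of diameter at most $2/3$. Place one sample at the origin. If $0<|y|\le|z|$ and their directions lie in one such set, then
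$$|z-y|\le|z|-|y|+\tfrac23|y|<|z|.$$
So each cone contains at most ten samples that list the origin as a neighbor. Hence $\deg_v\le45+90\cdot7^d\le105\cdot7^d$. Each sample anchors 45 triples and each triple has at most three anchors, so $M_v\ge15n$. □

The descent estimate and the multiplier bound in the next lemma follow Anonymous (2027). Step 2 replaces that paper's continuity argument for the weights with a Lipschitz bound.

**Lemma 3.** *Fix $(\mathcal Y,\rho)$ and let $\Theta^t$ be the inner iterates. Sweeps do not increase $L_\rho$. After each sweep, $\widehat{\mathcal Y}\in\partial h(\mathcal J)$ and $\|\widehat{\mathcal Y}\|\le\lambda\sqrt c$. For $t\ge1$,*
$$\mathcal S(\Theta^{t+1})^2\le C(n^2+\rho)^2\big[L_\rho(\Theta^t;\mathcal Y)-L_\rho(\Theta^{t+1};\mathcal Y)\big],$$
*where $C$ is independent of $n$, $\rho$, $\mathcal Y$ and the data.*

*Proof.* The inclusion is the optimality condition for $\mathcal J$. The norm bound follows because $h$ is $\lambda\sqrt c$-Lipschitz.

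*Step 1. Sufficient decrease.* Consider matrices whose columns have norm at most one. There the Hessian of $\Phi_v$ has norm at most $6\|\mathcal W_v\|$. The $F_v$-Hessian of the consensus term has norm at most $4\gamma/V$. Hence $\nabla_{F_v}\mathcal Q$ is $\ell_v$-Lipschitz in $F_v$.

Compare each block minimizer with the previous block, and use $\rho$-strong convexity in $\mathcal J$. With $\mathrm d$ denoting the change over one sweep, $L_\rho$ decreases by at least $\chi^2/2$, where
$$\chi^2=\eta_F\sum_v\|\mathrm dF_v\|^2+\eta_R\sum_v\|\mathrm dR_v\|^2+\eta_H\|\mathrm dP_H\|^2+\rho\|\mathrm d\mathcal J\|^2.$$

*Step 2. The weights.* Since $\|\Delta_v\|_\infty\le n^2$, the gradient $\nabla E_v$ is bounded by $Cn^2$ and is $Cn^2$-Lipschitz. Put $w_v=\Pi_{F_v}\nabla E_v(F_v)$. Since $E_v\ge0$, a retracted gradient step of size $1/(Cn^2)$ shows that $\|w_v\|^2\le Cn^2E_v$.

Let $\mathcal G_v=\alpha_v^rw_v$, with $\alpha$ optimal for the current energies. Where all energies are positive, $\alpha_v\propto E_v^{-1/(r-1)}$. Differentiating in a unit tangent direction bounds the derivative of $\mathcal G_v$ by
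$$Cn^2\Big(1+\sum_u\alpha_v^r\alpha_u\sqrt{E_v/E_u}\Big)=Cn^2\Big(1+\sum_u(\alpha_u\alpha_v)^{(r+1)/2}\Big)\le2Cn^2.$$
Everywhere, $\|\mathcal G_v\|^2\le Cn^2\alpha_v^rE_v\le Cn^2\min_uE_u$. So $\mathcal G_v$ is continuous and vanishes wherever an energy does. It is therefore $Cn^2$-Lipschitz along curves in $\mathrm{St}(n,c)^V$.

Any two frames lie in a copy of the compact connected manifold $\mathrm{St}(\min\{n,2c\},c)$. Their intrinsic distance is thus at most $C$ times their Euclidean distance. Hence $\mathcal G_v$ is $Cn^2$-Lipschitz in the Euclidean metric.

*Step 3. The residuals.* Let $t\ge1$, so that $\alpha^t$ is optimal for $F^t$. Put
$$Z^t=\rho\mathcal J_v^t-\mathcal Y_v=\rho F_v^tR_v^t-\widehat{\mathcal Y}_v^t,$$
which has norm at most $C(1+\rho)$. Let $D$ be the gradient $\nabla_{F_v}\mathcal Q$ used in the update, and let $D^+$ be its value at $\Theta^{t+1}$. The update satisfies
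$$\Pi_{F_v^{t+1}}\big(D+\bar\ell_v\,\mathrm dF_v-Z^t(R_v^t)^\top\big)=0.$$
The final $F_v$-residual is $\Pi_{F_v^{t+1}}\big(D^+-Z^{t+1}(R_v^{t+1})^\top\big)$. Subtract the two expressions.

The energy terms differ by at most $Cn^2\chi$. This follows from Step 2 and $\|(\Pi_F-\Pi_{F'})Z\|\le2\|F-F'\|\|Z\|$. The consensus terms differ by at most $C\chi$, and $\bar\ell_v\le Cn^2$. The terms involving $Z$ differ by at most $\rho\|\mathrm d\mathcal J\|+C(1+\rho)\|\mathrm dR_v\|$. The residual is therefore at most $C(n^2+\rho)\chi$.

Subtracting the optimality conditions of the other two updates bounds the $R_v$-residual by $\eta_R\|\mathrm dR_v\|+\rho\|\mathrm d\mathcal J\|$ and the $H$-residual by $2\eta_H\|\mathrm dP_H\|$. Step 1 completes the proof. □

**Lemma 4.** *With or without restarts, and for any positive inner loop lengths,*
$$d_{s+1}\le\frac{2\lambda\sqrt c}{\rho_s},\qquad\sum_{s\ge0}\rho_sd_{s+1}^2\le\frac{8\kappa\lambda^2c}{(1-\theta^2)(\kappa-1)\rho_0}.$$

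*Proof.* The first bound follows from $d_{s+1}=\|\mathcal Y^{s+1}-\mathcal Y^s\|/\rho_s$ and Lemma 3.

Let $a\le s\le b$, with $b$ possibly infinite, be a maximal range on which $\rho_s=\rho$. The penalty rule gives $d_{s+1}\le\theta^{s-a}d_{a+1}$ for $a\le s<b$. This range therefore contributes at most
$$\frac{4\lambda^2c}\rho\Big(1+\frac1{1-\theta^2}\Big)\le\frac{8\lambda^2c}{(1-\theta^2)\rho}.$$
Sum over $\rho=\rho_0\kappa^i$, $i\ge0$. □

## C Proof of Theorem 2

*Proof.* We realize the cubic form of Nesterov (2003) by nearest-neighbor triples. Constants may depend on the fixed parameters.

Take a Clique instance with $m$ vertices and target size $k\le m$. After adding $O(\sqrt m)$ universal vertices, we may assume that $k\ge4$ is a perfect square and that no vertex is isolated. We may also assume that $m$ is large. Let $G$ consist of $c$ disjoint copies of this graph.

Fix an integer $J$ such that $J(1-2a)\ge8$ and $J(a'-a)\ge4$. Put
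$$b=9\big\lfloor m^{J(1-2a)-2}/(36c)\big\rfloor\ge m^5.$$

**Step 1. The data.** Create one *vertex sample* for each vertex of $G$. Create $b$ *edge samples* for each edge, divided into groups of nine. Add *fillers* in groups of eleven until the total $n$ lies in $[m^J,m^J+10]$. At least half of the samples are fillers.

Call two samples *close* if they belong to one group, or if one is an edge sample and the other is an endpoint of its edge. Give each close pair a coordinate equal to one on that pair and zero elsewhere. Add private coordinates until every sample has exactly $n^2$ ones. Squared distances are then $2n^2-2$ for close pairs and $2n^2$ for all other pairs.

Turn each vector into a time series by inserting zeros between its entries and at both ends. State distances and first-difference distances are now proportional. Standardization only rescales them. Use these series in all $V$ views, and drop the view index. The bounds on the coupling terms in Section 3.1 are attained when all embeddings agree, and $\sum_v\alpha_v^r\ge V^{1-r}$. Hence

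$$
\Psi^\star=(\lambda-\gamma)c+V^{1-r}\min_FE(F). \tag{C.1}
$$

**Step 2. The losses.** All off-diagonal entries of $\Delta$ equal $1+O(n^{-2})$. Therefore
$$\mathcal L(F)=\tfrac12\|F^\top\mathbf 1\|^2+O(n^{-1}),\qquad\omega_e=\tfrac14+O(n^{-2}).$$

Each non-vertex sample has exactly ten close samples, and these are its neighbors. A vertex sample has ten close edge samples as neighbors, however ties are broken. The number of triples satisfies $15n\le M\le45n$.

A non-vertex sample lies in at most $45+18=63$ triples. A vertex sample lies in at most $45(b/9)(m-1)+45\le5bm$. Thus $\nu^2\le bm/n\le n^{-2a}$.

Every edge sample forms a triple with its two endpoints. All other triples contain two non-vertex samples $u,u'$. For a unit vector $f$, the monomial of such a triple has modulus at most $(f_u^2+f_{u'}^2)/2$. These moduli sum to at most $32$.

Let $x_i$ be the entry of $f$ at vertex $i$. Let $y_{ij}$ be $b^{-1/2}$ times the sum of its entries over the samples of edge $ij$. Then $\|x\|^2+\|y\|^2\le1$, and

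$$
\langle\mathcal W,f^{\otimes3}\rangle=\sqrt{6b/M}\;P(f)+O(n^{-1/2}),\qquad P(f)=\sum_{ij\in G}x_ix_jy_{ij}. \tag{C.2}
$$

**Step 3. The gap.** Put $\pi_j=\sqrt{\frac2{27}(1-1/j)}$. Motzkin & Straus (1965) proved that the maximum of $\sum_{ij\in G}u_iu_j$ over the simplex is $(1-1/w)/2$, where $w$ is the clique number. By Cauchy–Schwarz,
$$P(f)\le\|y\|\,\|x\|^2\sqrt{(1-1/w)/2}\le\pi_w.$$
If there is no $k$-clique, it follows that

$$
\min E\ge\beta\sqrt c-\beta c\sqrt{6b/M}\,\pi_{k-1}-O(n^{-1/2}). \tag{C.3}
$$

Suppose there is a $k$-clique. Choose signs $\sigma_i$ on it with sum $\sqrt k$, which is possible because $k$ and $\sqrt k$ have equal parity. Then $\sum_{i<j}\sigma_i\sigma_j=0$. Define $f$ to be $\sigma_i\sqrt{2/(3k)}$ at its vertices, $\sigma_i\sigma_j\big(3b\binom k2\big)^{-1/2}$ at the samples of its edges, and zero elsewhere. This is a unit vector with $P(f)=\pi_k$ and $\mathbf 1^\top f=\sqrt{2/3}$.

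Build one such vector in each copy of the graph. Assign to each vector its own set of $\Omega(n)$ fillers, spread the total $-\sqrt{2/3}$ evenly over that set, and normalize. Each vector moves by $O(n^{-1/2})$. The resulting columns have disjoint supports and are orthogonal to $\mathbf 1$. Since $\|\mathcal W\|=1$, (C.2) gives

$$
\min E\le\beta\sqrt c-\beta c\sqrt{6b/M}\,\pi_k+O(n^{-1/2}). \tag{C.4}
$$

We have $\pi_k-\pi_{k-1}=\Omega(m^{-2})$ and $b\ge m^5$, so the error terms are of lower order than the difference of the main terms. By (C.1), (C.3) and (C.4), the two cases separate $\Psi^\star$ by
$$\Omega\big(m^{-2}\sqrt{b/n}\big)=\Omega(n^{-a}m^{-3}).$$
The instance and a separating threshold are computable in time polynomial in $m$. Since $n^{-a'}\le n^{-a}m^{-4}$, this proves (a).

For (b), take $a=0$. An accuracy $\epsilon=\Theta(m^{-3})$ then decides Clique, so the stated running time would solve Clique in time $2^{o(m)}$. The Exponential Time Hypothesis excludes this (Impagliazzo et al., 2001). □
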